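# The Maximal Gain of Delayed Acceptance Slice Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed acceptance screens the candidates of a Markov chain Monte Carlo method with a cheap approximation of the target density. For Metropolis–Hastings algorithms this never reduces the asymptotic variance. We show that slice sampling is different: for every non-constant density, some approximation estimates some expectation better than the exact density does. We then determine how large this gain can be. In the log-concave case, one delayed acceptance step is never better than two steps of ideal slice sampling, whatever the approximation. If the reference measure is the Lebesgue measure on $\mathbb R^d$, the asymptotic variance drops by a factor of at most $(2d+1)/(d+1)$, and of at most $k(2d+1)/(2d+k)$ if the density is split into $k$ factors. These constants are optimal for all $d$ and $k$. For hit-and-run slice sampling of a log-concave density the factor is at most $3/2$. For arbitrary targets we compute the maximal gain up to a factor of 8, and show that delayed acceptance can raise the spectral gap from zero to nearly one.

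## 1 Introduction

Many problems in Bayesian computation reduce to estimating expectations under a probability measure

$$\pi(\mathrm dx)=\frac1Z\,\varrho(x)\,\pi_0(\mathrm dx) \tag{1}$$

on a set $G\subseteq\mathbb R^d$, where $\pi_0$ is a reference measure and $Z$ is unknown. Slice sampling [16] uses a Markov chain that draws a level uniformly below the current value of $\varrho$ and then moves within the corresponding superlevel set. For expensive $\varrho$, Bitterlich, Rudolf and Sprungk [1] introduced *delayed acceptance slice sampling* (DA-SS). Given a cheap approximation $\varrho_{\rm app}$, it writes $\varrho=\widehat\varrho\,\varrho_{\rm app}$ and draws one level for each factor, so that candidates can be tested against the cheap factor first.

We ask whether the exact density is the best approximation. The choice $\varrho_{\rm app}=\varrho$ gives ideal slice sampling. Can another choice make a step statistically more efficient, and by how much?

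For Metropolis–Hastings (MH) algorithms the answer is no. Delayed acceptance [2, 3] cannot increase any acceptance probability, so by the Peskun–Tierney ordering [23] it cannot reduce any asymptotic variance. In [1], DA-SS is proved to dominate delayed acceptance MH with positive $\pi_0$-reversible proposals, but it is not compared theoretically with plain slice sampling. The experiments there suggest that coarser approximations lose accuracy, as they do for MH.

As noted in [1], DA-SS is a product slice sampler [4, 6] with two factors. Ergodicity of such samplers is studied in [13, 19], and Neal [16] observes that many auxiliary variables can slow convergence. Existing comparison theorems [10, 17, 18, 21] keep the slices fixed and vary the move on them, whereas our question concerns a change of the slices. The spectral gap of ideal slice sampling is analysed through its levels in [15, 20, 22]; see also [8]. We use this reduction as well.

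The closest work is by Zhang et al. [24]. They introduced the monomial Gamma slice sampler and computed its autocorrelations for special univariate targets. This sampler turns out to be the exact envelope of all product slice samplers. To our knowledge, neither this fact nor a comparison with ideal slice sampling over a general class of targets has appeared before.

#### Contributions and outline

- We identify the best case over all factorizations of $\varrho$ (Theorem 2).
- We prove an operator inequality between DA-SS and ideal slice sampling, with a converse (Theorem 3). It yields the optimal bound on the gain for log-concave densities, in every dimension and for any number of factors (Theorem 4 and Corollary 5).
- We determine the maximal gain of DA-SS for every target up to a factor of 8, and show that it can be infinite (Theorems 6 and 7).
- We bound the gain of the implementable hit-and-run algorithm of [1] (Theorem 8).

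All comparisons are per step and leave computational cost aside. Section 2 introduces the samplers, Sections 3 and 4 treat the ideal and hybrid cases, and Section 5 discusses what remains open. Proofs are in the appendix.

#### Notation and Setting

The set $G$ is Borel, $\pi_0$ is $\sigma$-finite with a Lebesgue density, and $\varrho\colon G\to(0,\infty)$ is $\pi_0$-integrable. Rescaling $\varrho$ changes no sampler, so we take $Z=1$.

For self-adjoint operators, $P\succeq P'$ means $\langle Pf,f\rangle\ge\langle P'f,f\rangle$ for all $f$, and $P$ is positive if $P\succeq0$. For Markov operators, $P\succeq P'$ says that $P$ is the *less* efficient one; in [1] this is written $P\le P'$. For a $\pi$-reversible $P$ and $f\in L^2_\pi$ we set

$$\mathcal E(f,P)=\langle (I-P)f,f\rangle,\qquad \operatorname{gap}(P)=\inf_f\frac{\mathcal E(f,P)}{\operatorname{Var}_\pi(f)}.$$

The asymptotic variance of the stationary path average of $f$ is [9]

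$$V(f,P)=\int\frac{1+\lambda}{1-\lambda}\,e_f(\mathrm d\lambda)\in[0,\infty], \tag{2}$$

where $e_f$ is the spectral measure of $f-\pi(f)$. The Lebesgue measure on $\mathbb R^d$ is $\lambda_d$.

## 2 Slice Sampling

### 2.1 Ideal and Delayed Acceptance Slice Sampling

A *$k$-factorization* is a representation $\varrho=\varrho_1\cdots\varrho_k$ with measurable $\varrho_j\colon G\to(0,\infty)$. Its product slice sampler $S_\times$ moves from $x$ in two steps:

1. Draw $t_j$ from $\mathrm U(0,\varrho_j(x))$, independently for $j=1,\dots,k$.
2. Draw the next state from the normalized restriction of $\pi_0$ to $\bigcap_j\{\varrho_j>t_j\}$.

If the current state is $X\sim\pi$ and $T_1,\dots,T_k$ are the levels, step 2 samples from the conditional law of $X$ given the levels. It is therefore almost surely well defined, and

$$\langle S_\times f,f\rangle=\mathbb E\big[\mathbb E(f(X)\mid T_1,\dots,T_k)^2\big]. \tag{3}$$

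For $k=1$ this is the ideal slice sampler $S$. For $\varrho=\widehat\varrho\,\varrho_{\rm app}$ it is the kernel $S_{DA}$ of [1]. Larger $k$ covers hierarchies of approximations.

We define the *maximal gain* $\operatorname{gain}_k(\varrho)$ as the smallest $c\ge1$ such that

$$V(f,S)\le c\,V(f,S_\times)\quad\text{for all } f\in L^2_\pi \text{ and all } k\text{-factorizations},$$

and as $\infty$ if there is none. It measures by how much a factorization can multiply an effective sample size.

The following variant of the covariance ordering [12] turns such bounds into operator inequalities. For $c\ge1$ let

$$\varphi_c(\lambda)=\frac{(c+1)\lambda-(c-1)}{(c+1)-(c-1)\lambda},\qquad\lambda\in[0,1].$$

**Lemma 1.** *Let $P,P'$ be positive $\pi$-reversible Markov operators and let $c\ge1$.*

1. *$V(\cdot,P)\le c\,V(\cdot,P')$ holds if and only if $P'\succeq\varphi_c(P)$. In this case $\mathcal E(\cdot,P')\le c\,\mathcal E(\cdot,P)$.*
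2. *If $\mathcal E(\cdot,P')\le c\,\mathcal E(\cdot,P)$, then $V(\cdot,P)\le(2c-1)V(\cdot,P')$.*
3. *The function $\varphi_c$ is operator monotone and operator convex on $[0,1]$.*

See Appendix A.1 for the proof.

### 2.2 Monomial Gamma Slice Sampling

Put $L=-\log\varrho$. Let $X\sim\pi$ and the standard exponential variables $E_1,E_2,\dots$ be independent, and set

$$W_k=L(X)+E_1+\dots+E_k .$$

The monomial Gamma slice sampler $\Gamma_k$ of [24] draws $W_k$ given $X$ and then resamples $X$ given $W_k=w$. The latter law is proportional to $(w-L)_+^{k-1}\,\mathrm d\pi_0$. Thus $\Gamma_1=S$ and

$$\langle\Gamma_kf,f\rangle=\mathbb E\big[\mathbb E(f(X)\mid W_k)^2\big]. \tag{4}$$

The variable $W_k$ has density $v_k(w)e^{-w}$, where

$$v_1(w)=\pi_0(L<w),\qquad v_{k+1}(w)=\int_{-\infty}^wv_k(s)\,\mathrm ds=\int_G\frac{(w-L)_+^k}{k!}\,\mathrm d\pi_0 .$$

These functions are at most $e^w$. They are positive exactly on $J=(w_*,\infty)$, where $w_*=\operatorname{ess\,inf}L\ge-\infty$.

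## 3 Comparison of Delayed Acceptance and Ideal Slice Sampling

### 3.1 The Best Case over All Approximations

Our first result eliminates the factorization from the problem.

**Theorem 2.** *For every $k\ge2$ and $f\in L^2_\pi$,*

$$\inf\,\langle S_\times f,f\rangle=\langle\Gamma_kf,f\rangle,$$

*where the infimum runs over all $k$-factorizations. Consequently, for $c\ge1$,*

$$\operatorname{gain}_k(\varrho)\le c\iff\Gamma_k\succeq\varphi_c(S). \tag{5}$$

*Both statements remain true if all factors but one are required to be continuous, bounded and bounded away from zero.*

We prove this in Appendix A.2. For lower semicontinuous $\varrho$, the last assertion shows that the semicontinuity conditions of [1] on the factors do not affect the maximal gain.

### 3.2 Sharp Bounds on the Gain

The gain is controlled by the mean of $L$ on a slice,

$$m(w)=\frac1{v_1(w)}\int_{\{L<w\}}L\,\mathrm d\pi_0=w-r(w),\qquad r=\frac{v_2}{v_1},\qquad w\in J.$$

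This *slice mean* is non-decreasing and left-continuous.

**Theorem 3.** *Let $\theta>0$. If $m$ is $\theta$-Lipschitz, then for every approximation $\varrho_{\rm app}$,*

$$S_{DA}\succeq\Gamma_2\succeq S^2\big(\theta I+(1-\theta)S\big)^{-1}. \tag{6}$$

*If moreover $\theta\le1$, then*

$$\mathcal E(f,S_{DA})\le\mathcal E(f,\Gamma_2)\le\frac2{2-\theta}\,\mathcal E(f,S),\qquad f\in L^2_\pi. \tag{7}$$

*Conversely, suppose that $v_1$ is strictly increasing on $J$ and that $S_{DA}\succeq S^2(\theta I+(1-\theta)S)^{-1}$ for every approximation. Then $m$ is $\theta$-Lipschitz.*

For $\theta=1$ the hypothesis says that $v_2$ is log-concave, and (6) gives $S_{DA}\succeq S^2$. One delayed acceptance step is then never better than two ideal steps.

The proof in Appendices A.3 and A.4 compares two Markov chains for the level $W_1$. One passes through $X$ and the other through $W_2$. In smooth cases both are resolvents of one-dimensional diffusions with the same invariant law, and $m'$ is the ratio of the diffusion coefficients. Iterating this comparison gives the next result, proved in Appendix A.5.

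**Theorem 4.** *If $m$ is $\theta$-Lipschitz with $\theta>0$, then $\operatorname{gain}_2(\varrho)\le1+\theta$. If moreover $\theta\le1$, then for every $k\ge1$,*

$$\operatorname{gain}_k(\varrho)\le c_k(\theta):=\frac{k(1+\theta)}{2\theta+k(1-\theta)}.$$

*Equality holds for $G=\mathbb R^d$, $\pi_0=\lambda_d$, $\varrho(x)\propto\exp(-\|x\|^p)$ and $\theta=d/(d+p)$, for every $p>0$.*

Log-concavity implies the Lipschitz condition, as we verify in Appendix A.6. Nothing is assumed about the shape of the factors.

**Corollary 5.** *Let $G$ be convex and $\varrho$ log-concave.*

1. *If $\pi_0$ has a log-concave Lebesgue density, then $S_{DA}\succeq S^2$ for every approximation, and $\operatorname{gain}_k(\varrho)\le k$.*
2. *If $\pi_0$ is the Lebesgue measure on $G$, then*
$$\operatorname{gain}_k(\varrho)\le\frac{k(2d+1)}{2d+k}.$$

*The second bound is attained for all $d$ and $k$ by $\varrho(x)\propto e^{-\|x\|}$ on $\mathbb R^d$. Hence $k$ is the best dimension-independent constant in the first.*

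**Example 1.** Let $\pi_0=\lambda_d$ with $d$ even, and let $\varrho$ be the standard Gaussian density, so that $\theta=d/(d+2)$. The function $f(x)=\|x\|^2-d$ is an eigenfunction of $S$ with eigenvalue $\theta$, and $\operatorname{gap}(S)=2/(d+2)$; see Lemma 11 and Appendix A.5.

Let $\varrho_{\rm app}$ be the Gaussian density of the first $d/2$ coordinates. It is not integrable on $\mathbb R^d$, but $S_{DA}$ is well defined and runs two independent ideal slice samplers of dimension $d/2$. Therefore

$$\operatorname{gap}(S_{DA})=\frac4{d+4}=\frac2{2-\theta}\operatorname{gap}(S),\qquad\frac{V(f,S)}{V(f,S_{DA})}=\frac{d+1}{d/2+1}=1+\theta .$$

Ignoring half of the coordinates thus beats using the exact density. By (7), no approximation has a larger spectral gap.

### 3.3 Arbitrary Targets

For general $\varrho$, let $\mathrm dm$ be the Stieltjes measure of $m$ on $J$ and define

$$\beta(\varrho)=\sup_{a\in J}\ \int_{(w_*,a]}v_2(w)\,e^{w}\,\mathrm dm(w)\ \int_a^\infty\frac{v_1(w)}{v_2(w)^2}\,e^{-w}\,\mathrm dw\ \in[0,\infty].$$

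This quantity depends only on the $\pi_0$-measures of the superlevel sets of $\varrho$.

**Theorem 6.** *For every target of the form (1),*

$$1+\beta(\varrho)\le\operatorname{gain}_2(\varrho)\le1+8\beta(\varrho).$$

*In particular, $\operatorname{gain}_2(\varrho)>1$ unless $\varrho$ is $\pi_0$-almost everywhere constant.*

The ordering known for delayed acceptance MH therefore fails, for some approximation, whenever $\varrho$ is not constant. Without log-concavity the gain can even be infinite.

**Theorem 7.** *Let $G=(0,\infty)$, $\pi_0=\lambda_1$ and $\varepsilon\in(0,1)$. There are a bounded non-increasing density $\varrho$ and an integrable approximation $\varrho_{\rm app}$, with $\varrho_{\rm app}$ and $\widehat\varrho$ lower semicontinuous, such that*

$$\operatorname{gap}(S)=0\qquad\text{and}\qquad\operatorname{gap}(S_{DA})\ge1-\varepsilon .$$

Appendices A.7 and A.8 contain the proofs.

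## 4 Delayed Acceptance Hybrid Slice Sampling

In practice one rarely samples exactly from a slice. Hit-and-run uniform slice sampling, with kernel $H$, chooses a uniformly distributed direction and applies Neal's stepping-out and shrinkage procedures [16] on the resulting line.

Its delayed acceptance version $H_{DA}$ is Algorithm 6 of [1]. It draws levels $s$ and $t$ for $\varrho_{\rm app}$ and $\widehat\varrho$, and places an interval of fixed length uniformly at random around the current state. Each endpoint moves outwards in steps of that length until it leaves $\{\varrho_{\rm app}>s\}$. Candidates are then drawn uniformly from this bracket until one lies in $\{\varrho_{\rm app}>s\}\cap\{\widehat\varrho>t\}$. A rejected candidate replaces the endpoint on its side of the current state.

**Theorem 8.** *Let $G$ be open and convex, $\pi_0$ the Lebesgue measure on $G$, and $\varrho$ log-concave. Let $\varrho_{\rm app}$ and $\widehat\varrho$ be lower semicontinuous, and let $\{\varrho_{\rm app}>s\}$ be bounded for every $s>0$. Then, for all step sizes and all $f\in L^2_\pi$,*

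$$V(f,H)\le\tfrac32\,V(f,H_{DA}),\qquad\operatorname{gap}(H_{DA})\le\tfrac43\operatorname{gap}(H).$$

The proof in Appendix A.9 needs no unimodality or bimodality of the factors. The theorem thus covers the logistic regression experiment of [1, Section 5.3]: no choice of data subsample can raise the effective sample size of this sampler by more than 50%.

## 5 Discussion

For slice sampling, an inexact density can reduce the variance per step as well as the cost. In the log-concave case the reduction is at most twofold, so any larger improvement must come from cheaper steps. For other targets there is no uniform limit. However, the approximations used to prove Theorems 2 and 7 produce thin slices, and sampling from those may be expensive.

Two questions remain open. We do not know whether the constants in Theorem 8 are optimal for stepping-out and shrinkage. Nor does our argument compare elliptical slice sampling with its delayed acceptance version, since log-concavity is lost on restriction to an ellipse.

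## Appendix A Proofs

### A.1 Proof of Lemma 1

Since $\varphi_c(1)=1$, we may work on centred functions. Use (2) to define $V(f,Q)$ for any self-adjoint $Q$ with spectrum in $[-1,1]$, and put $U(f,Q)=\frac12(V(f,Q)+\|f\|^2)$. The spectral theorem gives

$$U(f,Q)=\sup_g\{2\langle f,g\rangle-\mathcal E(g,Q)\},\qquad\mathcal E(g,Q)=\sup_f\{2\langle f,g\rangle-U(f,Q)\}.$$

Hence $V(\cdot,Q)\le V(\cdot,P')$ if and only if $P'\succeq Q$. Let

$$\tau(\lambda)=\frac{1-\lambda}{1+\lambda}.$$

Then $\tau\circ\varphi_c=c\tau$, so $V(f,\varphi_c(P))=V(f,P)/c$. Together with $1-\varphi_c(\lambda)\le c(1-\lambda)$, this proves part 1.

Under the hypothesis of part 2, the first variational formula gives $U(f,P)\le c\,U(f,P')$. The claim follows because $\|f\|^2\le V(f,P')$ by positivity.

For $c>1$ we can write $\varphi_c(\lambda)=a+b(z-\lambda)^{-1}$ with $b>0$ and $z>1$. Inversion of strictly positive operators is order reversing and convex, which gives part 3. ∎

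### A.2 Proof of Theorem 2

The pair $(X,-\sum_j\log T_j)$ has the law of $(X,W_k)$. So (3), (4) and Jensen's inequality give $S_\times\succeq\Gamma_k$. This is the usual comparison of augmentation schemes [11].

For the reverse bound, fix $f$. For a weight $\omega\ge0$ put $\mathsf D(\omega)=\inf_{c\in\mathbb R}\int(f-c)^2\omega\,\mathrm d\pi_0$. Writing the Dirichlet forms as expected conditional variances, we have

$$\mathcal E(f,S_\times)=\int_{(0,\infty)^k}\mathsf D\big(\mathbb 1_{\bigcap_j\{\varrho_j>t_j\}}\big)\,\mathrm dt,\qquad\mathcal E(f,\Gamma_k)=\int_J\mathsf D\Big(\frac{(w-L)_+^{k-1}}{(k-1)!}\Big)e^{-w}\,\mathrm dw .$$

For $M>0$, $n\in\mathbb N$ and $j<k$, set

$$\xi_{n,j}(x)=2\operatorname{dist}(n^jx_1,\mathbb Z),\qquad\varrho_j=e^{M\xi_{n,j}},\qquad\varrho_k=\varrho/(\varrho_1\cdots\varrho_{k-1}).$$

Let $\Delta(a)=\{z\in(0,\infty)^{k-1}:\sum_jz_j<a\}$. Substitute $t_j=e^{Mb_j}$ for $j<k$ and $t_1\cdots t_k=e^{-w}$, so that $\mathrm dt=M^{k-1}e^{-w}\,\mathrm db\,\mathrm dw$. This yields

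$$\mathcal E(f,S_\times)\ge\int_J\int_{(0,1)^{k-1}}\mathsf D(\omega_{n,M})\,e^{-w}\,\mathrm db\,\mathrm dw,\qquad\omega_{n,M}=M^{k-1}\,\mathbb 1\{M(\xi_n-b)\in\Delta(w-L)\}.$$

Let $0\le g\in L^1(\pi_0)$. For each nonzero integer vector $l$ we have $|\sum_jl_jn^j|\to\infty$. Apply the Riemann–Lebesgue lemma to $g\,e^{i\alpha L}\,\mathrm d\pi_0$ for $\alpha\in\mathbb R$. It shows that the image of $g\,\mathrm d\pi_0$ under $(L,(n^jx_1\bmod1)_{j<k})$ converges weakly to the product of its image under $L$ with the uniform law on the torus. The same then holds for $(L,\xi_n)$, with the uniform law on $[0,1]^{k-1}$.

Fix $b$ and $w$. The set defining $\omega_{n,M}$ has a null boundary under this product measure. So for every $g\in L^1(\pi_0)$,

$$\int g\,\omega_{n,M}\,\mathrm d\pi_0\to\int g\,\omega_M\,\mathrm d\pi_0,\qquad\omega_M=\lambda_{k-1}\Big(\Delta(w-L)\cap\prod_{j<k}\big(0,M(1-b_j)\big)\Big).$$

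Take $g=f^i\,\mathbb 1_{\{L<w\}}$ for $i=0,1,2$. For weights of positive mass, $\mathsf D$ is a continuous function of these three moments. Hence $\mathsf D(\omega_{n,M})\to\mathsf D(\omega_M)$.

As $M\to\infty$, the weights $\omega_M$ increase to $(w-L)_+^{k-1}/(k-1)!\le e^w\varrho$, so the three moments converge again. Two applications of Fatou's lemma give

$$\liminf_{M\to\infty}\,\liminf_{n\to\infty}\,\mathcal E(f,S_\times)\ge\mathcal E(f,\Gamma_k).$$

This identifies the infimum, using only factorizations of the restricted type. Lemma 1 now gives (5). ∎

### A.3 Auxiliary Results on the Levels

Let $\mathcal H_0=L^2_\pi$ and $\mathcal H_j=L^2(J,v_je^{-w}\mathrm dw)$ for $j\ge1$. Define $K_j\colon\mathcal H_{j-1}\to\mathcal H_j$ as conditional expectation given $W_j$:

$$K_1f(w)=\frac1{v_1(w)}\int_{\{L<w\}}f\,\mathrm d\pi_0,\qquad K_{j+1}g(w)=\frac1{v_{j+1}(w)}\int_{w_*}^wg(s)v_j(s)\,\mathrm ds .$$

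With $\mathsf Tg(w)=e^w\int_w^\infty g(s)e^{-s}\,\mathrm ds$, the adjoints are $K_1^*g=(\mathsf Tg)\circ L$ and $K_j^*g=\mathsf Tg$ for $j\ge2$. For $g\in\mathcal H_j$, the function $\mathsf Tg$ is locally absolutely continuous on $J$, and $g=\mathsf Tg-(\mathsf Tg)'$. Since $X,W_1,W_2,\dots$ is a Markov chain,

$$\Gamma_k=(K_k\cdots K_1)^*(K_k\cdots K_1).$$

On $\mathcal H_1$ we set

$$A=K_2^*K_2,\qquad B=K_1K_1^*.$$

The operator $A$ is itself an ideal slice sampler, on $J$ with reference measure $v_1\,\mathrm dw$ and density $e^{-w}$. Passing from $S$ to $A$ replaces each $v_j$ by $v_{j+1}$ and each $K_j$ by $K_{j+1}$.

Let $\mathcal L\subseteq L^2_\pi$ be the closed subspace of functions of $L$. It contains the range of $K_1^*$, so $K_1$ vanishes on $\mathcal L^\perp$. Let $\mathcal D$ consist of the functions $h\circ L$ with $h$ bounded, Borel and constant on $(-\infty,a)$ for some $a\in J$. Then $\mathcal D$ is dense in $\mathcal L$.

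**Lemma 9.** *Let $f=h\circ L$ with $h$ bounded and Borel. Put $y=K_1f$ and $u=(h-y)/r$ on $J$. Then $\mathrm dy=u\,\mathrm dm$. If $f\in\mathcal D$, then*

$$\mathcal E(f,S)=\int_Ju^2v_2\,e^{-w}\,\mathrm dm, \tag{8}$$

$$\mathcal E(f,\Gamma_2)-\mathcal E(f,S)=\int_J\Big(\int_{(w_*,w)}u\,v_2\,\mathrm dm\Big)^2\frac{v_1(w)}{v_2(w)^2}\,e^{-w}\,\mathrm dw. \tag{9}$$

*Every bounded Borel function $u$ with compact support in $J$ arises from some $f\in\mathcal D$.*

*Proof.* For left-continuous functions of locally bounded variation we have $\mathrm d(pq)=p\,\mathrm dq+q^+\mathrm dp$, where $q^+$ denotes the right limit. Apply this to $\mathrm d(yv_1)=h\,\mathrm dv_1$ and $\mathrm d(mv_1)=w\,\mathrm dv_1$. We obtain

$$v_1^+\,\mathrm dy=(h-y)\,\mathrm dv_1,\qquad v_1\,\mathrm dy=(h-y^+)\,\mathrm dv_1,\qquad v_1^+\,\mathrm dm=r\,\mathrm dv_1. \tag{10}$$

In particular $\mathrm dy=u\,\mathrm dm$.

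Let $f\in\mathcal D$ and $D(w)=\int_{\{L<w\}}f^2\,\mathrm d\pi_0-y(w)^2v_1(w)$. This function vanishes near $w_*$, and by (10),

$$\mathrm dD=(h-y)(h-y^+)\,\mathrm dv_1=(h-y)\,v_1\,\mathrm dy=u^2v_2\,\mathrm dm. \tag{11}$$

Since $\mathcal E(f,S)=\int_JDe^{-w}\,\mathrm dw=\int_Je^{-w}\,\mathrm dD$, we get (8).

Next apply the first equality of (11) to the sampler $A$ and the function $y$. As $K_2y$ is continuous,

$$\mathcal E(f,\Gamma_2)-\mathcal E(f,S)=\|y\|^2-\|K_2y\|^2=\int_J(y-K_2y)^2\,v_1e^{-w}\,\mathrm dw .$$

By Fubini's theorem, $v_2(w)(y-K_2y)(w)=\int_{(w_*,w)}v_2\,\mathrm dy$. This proves (9).

Finally, given $u$, define $y(w)=\int_{(w_*,w)}u\,\mathrm dm$. Set $h=y+ru$ on $J$ and $h=0$ elsewhere. The last identity in (10) gives $\mathrm d(yv_1)=h\,\mathrm dv_1$, so $K_1(h\circ L)=y$. ∎

The next lemma is the central step. For $\theta>0$ write $\mu_\theta(\lambda)=\lambda/(\theta+(1-\theta)\lambda)$.

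**Lemma 10.** *We have $A\succeq\mu_\theta(B)$ if and only if $m$ is $\theta$-Lipschitz.*

*Proof.* The operator $N=\theta I+(1-\theta)S$ is positive and boundedly invertible. It satisfies

$$\mu_\theta(B)=K_1N^{-1}K_1^*,\qquad\langle Nf,f\rangle=\|K_1f\|^2+\theta\,\mathcal E(f,S).$$

We first show that $A\succeq\mu_\theta(B)$ is equivalent to the following condition:

$$\text{for every }f\in\mathcal D\text{ there is }g\in\mathcal H_2\text{ with }K_2^*g=K_1f\text{ and }\|g\|^2\le\langle Nf,f\rangle. \tag{12}$$

If (12) holds, then for every $z\in\mathcal H_1$,

$$\|K_2z\|^2\ge2\langle K_2z,g\rangle-\|g\|^2\ge2\langle z,K_1f\rangle-\langle Nf,f\rangle .$$

Letting $f\to N^{-1}K_1^*z\in\mathcal L$ gives $A\succeq\mu_\theta(B)$. For the converse we use Douglas's lemma [5]: if $FF^*\preceq UU^*$, then $F=UC$ for a contraction $C$. Take $F=K_1N^{-1/2}$ and $U=K_2^*$. Then $g=CN^{1/2}f$ satisfies (12).

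Now let $f\in\mathcal D$ and $y=K_1f$, which is bounded and left-continuous. The equation $K_2^*g=y$ has a solution in $\mathcal H_2$ exactly when $y$ is locally absolutely continuous with $y'\in\mathcal H_2$. The solution is then $g=y-y'$.

By dominated convergence, $v_2(w)e^{-w}=\int(w-L)_+e^{-(w-L)}\,\mathrm d\pi$ tends to zero at both ends of $J$. Integrating $(y^2v_2e^{-w})'$ over $J$ therefore gives

$$\|y-y'\|_{\mathcal H_2}^2=\|y\|_{\mathcal H_1}^2+\int_J(y')^2v_2\,e^{-w}\,\mathrm dw .$$

By (8), condition (12) thus says that for every $f\in\mathcal D$ the function $y$ is locally absolutely continuous and

$$\int_J(y')^2v_2\,e^{-w}\,\mathrm dw\le\theta\int_Ju^2v_2\,e^{-w}\,\mathrm dm. \tag{13}$$

If $m$ is $\theta$-Lipschitz, then $y'=um'$ with $0\le m'\le\theta$, and (13) follows.

Conversely, assume (12) and take $u=\mathbb 1_{[a,b]}$ with $[a,b]\subset J$. Since $\mathrm dy=u\,\mathrm dm$, the function $m$ is locally absolutely continuous. Then (13) reads $\int_a^bm'(m'-\theta)v_2e^{-w}\,\mathrm dw\le0$. As $a$ and $b$ are arbitrary, $m'\le\theta$ almost everywhere. ∎

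The last lemma is a version of the gap estimates of [15, 22]. We include the standard contraction argument because our hypothesis is different.

**Lemma 11.** *If $m$ is $\theta$-Lipschitz with $\theta<1$, then the spectrum of $S$ on centred functions lies in $[0,\theta]$.*

*Proof.* For $s<w$ in $J$ we have

$$0<r(s)\le r(w)-(1-\theta)(w-s). \tag{14}$$

Hence $w_*>-\infty$ and $(1-\theta)\,\mathbb E(W_1-w_*)\le\mathbb E\,r(W_1)=1$. In particular $\pi(|L|)<\infty$.

Let $f=h\circ L$ be centred, with $h$ bounded and $\ell$-Lipschitz. In Lemma 9 we have $|h-y|\le\ell r$, so $y$ is $\theta\ell$-Lipschitz. The operator $\mathsf T$ does not increase Lipschitz constants. Thus $S^nf$ is a bounded $\theta^n\ell$-Lipschitz function of $L$, and

$$\langle S^nf,f\rangle\le\theta^n\ell\,\|f\|_\infty\,\pi(|L|).$$

Since $S$ is positive, the spectral measure of $f$ is supported in $[0,\theta]$. Such $f$ are dense among the centred functions in $\mathcal L$, and $S$ vanishes on $\mathcal L^\perp$. ∎

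### A.4 Proof of Theorem 3

Theorem 2 and Lemma 10 give

$$S_{DA}\succeq\Gamma_2=K_1^*AK_1\succeq K_1^*\mu_\theta(B)K_1=S\mu_\theta(S),$$

which is (6). For $0\le\lambda\le\theta\le1$,

$$1-\lambda\mu_\theta(\lambda)=(1-\lambda)\big(1+\theta\mu_\theta(\lambda)\big)\le\frac2{2-\theta}(1-\lambda).$$

Together with Lemma 11, this proves (7).

For the converse, Theorem 2 gives $K_1^*(A-\mu_\theta(B))K_1\succeq0$. Suppose $K_1^*g=0$. Since $v_1$ is strictly increasing, the continuous function $\mathsf Tg$ vanishes on a dense subset of $J$, and so $g=0$. Thus $K_1$ has dense range and $A\succeq\mu_\theta(B)$. Lemma 10 completes the proof. ∎

### A.5 Proof of Theorem 4

*Upper bound.* Let $\theta\le1$. We prove $\Gamma_k\succeq\varphi_{c_k(\theta)}(S)$ by induction on $k$, simultaneously for all targets and all such $\theta$. The case $k=1$ is trivial.

The slice mean of the sampler $A$ is $w-v_3/v_2$. It is locally Lipschitz, with derivative $v_1v_3/v_2^2$ almost everywhere. Inequality (14) also holds for $\theta=1$, and it gives

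$$v_3(w)=\int_{w_*}^wr(s)v_1(s)\,\mathrm ds\le r(w)v_2(w)-(1-\theta)v_3(w).$$

So the slice mean of $A$ is Lipschitz with constant $1/(2-\theta)\le1$. Put

$$c'=c_{k-1}\Big(\frac1{2-\theta}\Big)=\frac{(k-1)(3-\theta)}{2+(k-1)(1-\theta)}.$$

The induction hypothesis for $A$, Lemma 10 and operator monotonicity yield

$$\Gamma_k\succeq K_1^*\varphi_{c'}(A)K_1\succeq K_1^*\varphi_{c'}(\mu_\theta(B))K_1=\chi(S),\qquad\chi(\lambda)=\lambda\,\varphi_{c'}(\mu_\theta(\lambda)). \tag{15}$$

We have $\chi(1)=1$, and the function $\tau$ from Appendix A.1 is decreasing. By Lemma 11 it therefore suffices to show $\tau(\chi(\lambda))\le c_k(\theta)\tau(\lambda)$ for $\lambda\in[0,\theta]$.

Write $z=\tau(\lambda)$ and $b=c'\theta$. The identities

$$\tau(\lambda\lambda')=\frac{\tau(\lambda)+\tau(\lambda')}{1+\tau(\lambda)\tau(\lambda')},\qquad\tau(\mu_\theta(\lambda))=\frac{\theta z}{1-(1-\theta)z}$$

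show that $\tau(\chi(\lambda))=z\,q(z)$, where

$$q(z)=1+\frac{b(1-z^2)}{1-(1-\theta)z+bz^2}.$$

The derivative $q'(z)$ has the sign of $(1-\theta)(1+z^2)-2z(1+b)$. The relevant range is $z_0\le z\le1$ with $z_0=\tau(\theta)$. On this range

$$1-\theta=\frac{2z_0}{1+z_0}\le\frac{2z}{1+z^2},$$

so $q$ is non-increasing. Hence

$$q(z)\le q(z_0)=1+\frac{4c'\theta}{(3-\theta)(1+\theta)+c'(1-\theta)^2}=1+\frac{2\theta(k-1)}{2\theta+k(1-\theta)}=c_k(\theta).$$

This completes the induction, and (5) gives the bound on the gain. Note that $c_2(\theta)=1+\theta$.

If $\theta>1$ and $k=2$, then (15) holds with $c'=1$ by Lemma 10. The function $q$ is then non-increasing on all of $[0,1]$, so $q\le q(0)=1+\theta$.

*Equality.* Let $L(x)=w_*+\|x\|^p$ and $\nu=d/p$. Then $v_j(w)\propto(w-w_*)^{\nu+j-1}$, and $m$ is affine with slope $\theta=\nu/(\nu+1)$. Applying $K_1,\dots,K_k$ successively to $L-w_*$ gives $\frac\nu{\nu+k}(w-w_*)$. Therefore

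$$\Gamma_k(L-w_*)=\frac\nu{\nu+k}\,(L-w_*+k).$$

So $\|x\|^p-\nu$ is an eigenfunction of each $\Gamma_k$, with eigenvalue $\nu/(\nu+k)$. For $\nu=1$ this computation appears in [24]. The inequality $\Gamma_k\succeq\varphi_c(S)$ now forces

$$c\ge\frac{\tau(\nu/(\nu+k))}{\tau(\nu/(\nu+1))}=\frac{k(2\nu+1)}{2\nu+k}=c_k(\theta),$$

and (5) proves equality. ∎

### A.6 Proof of Corollary 5

The set $\{(x,s,w):x\in G,\ L(x)<s<w\}$ is convex, and $v_2(w)$ is the $\pi_0\otimes\lambda_1$-measure of its section at $w$. We use two classical facts [7]. Marginals of log-concave functions are log-concave (Prékopa). The $n$-th root of the volume of parallel $n$-dimensional sections of a convex set is concave on its support (Brunn).

In case 1, $v_2$ is log-concave. Hence $r=v_2/v_1$ is non-decreasing and $m$ is $1$-Lipschitz.

In case 2, $F=v_2^{1/(d+1)}$ is concave on $J$. Its left derivative $F'$ is positive, and $(d+1)r=F/F'$. For $s<w$ in $J$, concavity gives

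$$\frac{F(w)}{F'(w)}\ge\frac{F(s)}{F'(w)}+w-s\ge\frac{F(s)}{F'(s)}+w-s .$$

Hence $m$ is Lipschitz with constant $d/(d+1)$. All claims now follow from Theorems 3 and 4. ∎

### A.7 Proof of Theorem 6

Let $C\in[0,\infty]$ be the best constant in

$$\mathcal E(f,\Gamma_2)-\mathcal E(f,S)\le C\,\mathcal E(f,S),\qquad f\in L^2_\pi.$$

Lemma 1 and (5) give $1+C\le\operatorname{gain}_2(\varrho)\le1+2C$. It remains to show $\beta\le C\le4\beta$, where $\beta=\beta(\varrho)$.

Both samplers vanish on $\mathcal L^\perp$, so it suffices to consider $f\in\mathcal D$. Put

$$\mathrm d\sigma=v_2e^w\,\mathrm dm,\qquad\mathrm d\eta=v_1v_2^{-2}e^{-w}\,\mathrm dw,\qquad g=ue^{-w}.$$

By (8) and (9), the inequality defining $C$ becomes the Hardy inequality

$$\int_J\Big(\int_{(w_*,w)}g\,\mathrm d\sigma\Big)^2\eta(\mathrm dw)\le C\int_Jg^2\,\mathrm d\sigma. \tag{16}$$

We follow Muckenhoupt's argument [14], allowing $\sigma$ to have atoms. Write $\Sigma(w)=\sigma((w_*,w])$ and $\bar\eta(w)=\eta((w,\infty))$, so that $\beta=\sup_J\Sigma\,\bar\eta$.

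Lemma 9 permits the choice $g=\mathbb 1_{[a',a]}$, which gives $C\ge\sigma([a',a])\,\bar\eta(a)$. Letting $a'\downarrow w_*$ shows $C\ge\beta$.

Now suppose $\beta<\infty$. Since $\int_{(w_*,w]}\Sigma^{-1/2}\,\mathrm d\sigma\le2\Sigma(w)^{1/2}$, the Cauchy–Schwarz inequality gives

$$\Big(\int_{(w_*,w)}g\,\mathrm d\sigma\Big)^2\le2\Sigma(w)^{1/2}\int_{(w_*,w)}g^2\,\Sigma^{1/2}\,\mathrm d\sigma .$$

Moreover,

$$\int_s^\infty\Sigma^{1/2}\,\mathrm d\eta\le\beta^{1/2}\int_s^\infty\bar\eta^{-1/2}\,\mathrm d\eta=2\big(\beta\,\bar\eta(s)\big)^{1/2}\le2\beta\,\Sigma(s)^{-1/2}.$$

Tonelli's theorem now yields (16) with constant $4\beta$.

Finally, $\beta=0$ only if $\mathrm dm=0$. By (10) this forces $\mathrm dv_1=0$ on $J$, that is, $L=w_*$ almost everywhere. ∎

### A.8 Proof of Theorem 7

We omit the normalization of $\varrho$. Let $R=2/\varepsilon$, $I_0=(0,1)$ and $b_0=0$. For $n\ge1$ set

$$I_n=[n!,(n+1)!),\qquad b_n=2(2R)^n\lambda_1(I_n).$$

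Put $\varrho=e^{-b_n}$ on $I_n$. Let $\zeta\colon G\to[0,1]$ be continuous and affine on each $I_n$, running alternately from $0$ to $1$ and from $1$ to $0$. Define

$$\varrho_{\rm app}=\varrho^{\zeta},\qquad\widehat\varrho=\varrho^{1-\zeta}.$$

Both functions are lower semicontinuous. Also $\int_{I_n}\varrho_{\rm app}\,\mathrm dx\le\lambda_1(I_n)/b_n$ for $n\ge1$, so $\varrho_{\rm app}$ and $\varrho\le\varrho_{\rm app}$ are integrable.

For $x\in I_n$ with $n\ge1$,

$$S(x,I_n)\ge\big(1-e^{-(b_{n+1}-b_n)}\big)\frac n{n+1}.$$

This tends to one while $\pi(I_n)\to0$. The test functions $\mathbb 1_{I_n}$ show that $\operatorname{gap}(S)=0$.

Every slice of DA-SS contains $I_0$, which has length one. Start from $x\in I_n$ with $n\ge1$, and write the levels of $\varrho_{\rm app}$ and $\widehat\varrho$ as $e^{-w'}$ and $e^{-w''}$. Then $w'+w''=b_n+E_1+E_2$ with standard exponential $E_1,E_2$. For $j\ge n$ the slice meets $I_j$ in the set where $1-w''/b_j<\zeta<w'/b_j$. This set has length at most $\lambda_1(I_j)(E_1+E_2)/b_j$. Hence

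$$S_{DA}(x,I_j)\le(2R)^{-j},\qquad j\ge n.$$

With $h=\sum_{n\ge1}R^n\mathbb 1_{I_n}$ we obtain

$$S_{DA}h(x)\le R^{n-1}+\sum_{j\ge n}2^{-j}\le2R^{n-1}=\varepsilon h(x).$$

Suppose $f$ vanishes on $I_0$. For $x,x'\notin I_0$,

$$2|f(x)f(x')|\le f(x)^2\frac{h(x')}{h(x)}+f(x')^2\frac{h(x)}{h(x')}.$$

Reversibility then gives $\langle S_{DA}f,f\rangle\le\varepsilon\|f\|^2$. Subtracting a constant, we get $\mathcal E(f,S_{DA})\ge(1-\varepsilon)\operatorname{Var}_\pi(f)$ for every $f$ that is constant on $I_0$.

The orthogonal complement of these functions consists of the centred functions supported in $I_0$. Since every slice contains $I_0$, the operator $S_{DA}$ annihilates them. Thus $\operatorname{gap}(S_{DA})\ge1-\varepsilon$. ∎

### A.9 Proof of Theorem 8

For a unit vector $e$, let $S^{(e)}$ and $\Gamma_2^{(e)}$ act on each line parallel to $e$ as the samplers $S$ and $\Gamma_2$ for the restriction of $\varrho$ to that line. These restrictions are log-concave, so by Appendix A.6 their slice means are $\frac12$-Lipschitz. Applying Theorems 3 and 4 line by line gives

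$$\Gamma_2^{(e)}\succeq\varphi_{3/2}(S^{(e)}),\qquad I-\Gamma_2^{(e)}\preceq\tfrac43\,(I-S^{(e)}). \tag{17}$$

For the plain sampler, the slice on a line is an interval contained in every bracket, so the output is uniform on it. Hence $H=\int S^{(e)}\,\mathrm de$, where $\mathrm de$ is the uniform law on the sphere.

Let $X\sim\pi$ and let $Y$ be the next state under $H_{DA}$. We use Neal's invariance argument [16] in conditional form. Condition on the direction, the line and the levels $s,t$. Then $X$ is uniform on the section $C$ of $\{\varrho_{\rm app}>s\}\cap\{\widehat\varrho>t\}$, which is open and bounded.

The stepping-out grid has a uniform offset, so it is independent of $X$. Its points outside $\{\varrho_{\rm app}>s\}$ divide the line into intervals, and the first bracket is the interval containing $X$. Given also the grid and this bracket $\mathcal I$, the state $X$ is therefore uniform on $C\cap\mathcal I$. The candidate is independent of $X$ and uniform on $\mathcal I$. There are two cases.

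- If the candidate is rejected, reveal it together with the new bracket $\mathcal I'$. Then $X$ is uniform on $C\cap\mathcal I'$, and we repeat the argument.
- If it is accepted, reveal only this fact. Then $X$ and $Y$ are independent and uniform on $C\cap\mathcal I$.

The procedure stops almost surely, because every bracket contains a fixed neighbourhood of $X$ in $C$.

Let $\mathcal F$ be the $\sigma$-algebra of all revealed information. Given $\mathcal F$, the states $X$ and $Y$ are independent and identically distributed. So $H_{DA}$ is reversible and positive. Since $\mathcal F$ determines the line and $-\log(st)$, Jensen's inequality gives

$$\langle H_{DA}f,f\rangle=\mathbb E\big[\mathbb E(f(X)\mid\mathcal F)^2\big]\ge\int\langle\Gamma_2^{(e)}f,f\rangle\,\mathrm de .$$

By (17) and operator convexity,

$$H_{DA}\succeq\int\varphi_{3/2}(S^{(e)})\,\mathrm de\succeq\varphi_{3/2}(H),\qquad I-H_{DA}\preceq\tfrac43\,(I-H).$$

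The first inequality gives the variance bound by Lemma 1, and the second gives the gap bound. ∎

## References

[1] K. Bitterlich, D. Rudolf, B. Sprungk. Delayed acceptance slice sampling. arXiv:2512.17868.

[2] M. Banterle, C. Grazian, A. Lee, C. P. Robert. Accelerating Metropolis–Hastings algorithms by delayed acceptance. *Found. Data Sci.* 1 (2019).

[3] J. A. Christen, C. Fox. Markov chain Monte Carlo using an approximation. *J. Comput. Graph. Statist.* 14 (2005).

[4] P. Damien, J. Wakefield, S. Walker. Gibbs sampling for Bayesian non-conjugate and hierarchical models by using auxiliary variables. *J. R. Stat. Soc. B* 61 (1999).

[5] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.* 17 (1966).

[6] R. G. Edwards, A. D. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38 (1988).

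[7] R. J. Gardner. The Brunn–Minkowski inequality. *Bull. Amer. Math. Soc.* 39 (2002).

[8] M. Hasenpflug. Wasserstein de-initialization for Markov chains. arXiv:2610.10234.

[9] C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104 (1986).

[10] K. Łatuszyński, D. Rudolf. Convergence of hybrid slice sampling via spectral gap. *Adv. Appl. Probab.* 56 (2024).

[11] J. S. Liu, W. H. Wong, A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81 (1994).

[12] A. Mira, F. Leisen. Covariance ordering for discrete and continuous time Markov chains. *Statist. Sinica* 19 (2009).

[13] A. Mira, L. Tierney. Efficiency and convergence properties of slice samplers. *Scand. J. Statist.* 29 (2002).

[14] B. Muckenhoupt. Hardy's inequality with weights. *Studia Math.* 44 (1972).

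[15] V. Natarovskii, D. Rudolf, B. Sprungk. Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. *Ann. Appl. Probab.* 31 (2021).

[16] R. M. Neal. Slice sampling. *Ann. Statist.* 31 (2003).

[17] S. Power, D. Rudolf, B. Sprungk, A. Q. Wang. Weak Poincaré inequality comparisons for ideal and hybrid slice sampling. arXiv:2402.13678.

[18] Q. Qin, N. Ju, G. Wang. Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782.

[19] G. O. Roberts, J. S. Rosenthal. Convergence of slice sampler Markov chains. *J. R. Stat. Soc. B* 61 (1999).

[20] D. Rudolf, P. Schär. Dimension-independent spectral gap of polar slice sampling. *Stat. Comput.* 34 (2024).

[21] D. Rudolf, M. Ullrich. Comparison of hit-and-run, slice sampler and random walk Metropolis. *J. Appl. Probab.* 55 (2018).

[22] P. Schär. Wasserstein contraction and spectral gap of slice sampling revisited. *Electron. J. Probab.* 28 (2023).

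[23] L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* 8 (1998).

[24] Y. Zhang, X. Wang, C. Chen, R. Henao, K. Fan, L. Carin. Towards unifying Hamiltonian Monte Carlo and slice sampling. *Adv. Neural Inf. Process. Syst.* 29 (2016).
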